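# Bayes-optimal recovery of graph-structured patterns from small neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a binary activation pattern on $p$ nodes from measurements corrupted by Gaussian noise of variance $\sigma^2$. The pattern is drawn from an attractive (log-supermodular) prior, such as the Ising model on a graph with nonnegative weights. The Bayes rule depends on all $p$ measurements, and no efficient algorithm for it is known. We prove that for every $\varepsilon>0$, the Bayes mean square error per node is attained up to an additive $\varepsilon$ when each node reads a fixed set of at most $D(\varepsilon)(1+\sigma^2)$ measurements. The constant $D(\varepsilon)$ is very large, but it does not depend on the network, the interaction strengths or the noise level. The order $\sigma^2$ is optimal. Given $\sigma$ and $O_\varepsilon(\log p)$ noise-free samples of the pattern, such an estimator can be constructed in $O_\varepsilon(p^2\log p)$ operations without knowing the graph. In particular, for the zero-field ferromagnetic Ising model on any weighted graph and at any noise level, the Bayes risk is attainable to any fixed accuracy in polynomial time.

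## 1 Introduction

A contamination in a sensor network, or congestion in a communication network, may be too weak to be seen at any one node. Sharpnack and Singh [1] studied this problem through the model

$$y_u=x_u+\zeta_u,\qquad u\in[p], \tag{1}$$

where $\mathbf x\in\{0,1\}^p$ is the unknown pattern and the $\zeta_u$ are independent $\mathcal N(0,\sigma^2)$ variables. Their binary patterns follow the Ising prior

$$\mu(\mathbf x)\propto\exp\Big(-\sum_{(u,v)\in E}W_{uv}(x_u-x_v)^2\Big),\qquad W_{uv}\ge0. \tag{2}$$

We allow any *attractive* prior, meaning that

$$\mu(\mathbf x\vee\mathbf x')\,\mu(\mathbf x\wedge\mathbf x')\ge\mu(\mathbf x)\,\mu(\mathbf x')\quad\text{for all }\mathbf x,\mathbf x'. \tag{3}$$

This class contains (2). It also permits fields of either sign, supermodular interactions of higher order, and any number of hidden nodes.

The smallest possible mean square error (MSE) is the Bayes risk

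$$R^*=\frac1p\,\mathbb E\big\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf y]\big\|^2 .$$

Since the Bayes rule appeared intractable, [1] analyzed a projection onto Laplacian eigenvectors, and showed that on several graphs it is consistent even when $\sigma^2$ grows with $p$. That leaves a basic question open: *How many measurements must a node combine to do as well as the Bayes rule, and can it find and combine them efficiently?*

We show that order $1+\sigma^2$ measurements suffice for any fixed accuracy. This is the number needed to learn one bit from noisy repetitions of it. The bound holds at critical and low temperatures, with unbounded degrees, and however fast the noise grows. A greedy search finds the measurements, and a weighted average of a bounded number of sample patterns combines them.

Section 2 reviews earlier work. Section 3 states the main theorem and Section 4 gives the algorithm. Section 5 treats particular priors, and Section 6 discusses limitations. Complete proofs are in the Appendix.

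## 2 Related work

Ising priors have been used for denoising since Geman and Geman [2]. The posterior mode is a minimum cut [3], but the MSE is minimized by the posterior mean. The prior (2) can be sampled efficiently [4, 5]. The posterior, however, has fields of both signs, and approximate counting for such models is #BIS-hard [6]. Liu and Yin [7] recently gave an $\exp(\widetilde O(p^{1/3}))$-time scheme for log-supermodular partition functions. These results concern worst-case data. Ours concern data drawn from the model and a fixed additive accuracy.

Locality of a posterior is usually deduced from decay of correlations in the prior. For monotone lattice fields, Föllmer [8] and Rebeschini and van Handel [9] transfer mixing from the prior to its conditional distributions. We assume no mixing. Mei and Wu [10] approximate denoisers of graphical models when a variational approximation is accurate. Kamb and Ganguli [11] use local weighted averages of training samples, similar to our estimator, to describe trained diffusion models. Greedy neighborhood selection has been used to learn ferromagnets with hidden nodes under bounds on degrees and weights [12, 13]. Low-degree polynomials are a standard proxy for efficient estimators, and in many other models they fall short of the Bayes risk [14, 15].

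Several ingredients of the proof come from elsewhere. Lemma 1 is in the spirit of [8]. Lemma 2 is Friedgut's junta argument [16] with the discretization of [17]. The cost in Lemma 3 is related to the sequential perturbation formula of [18] and the coupling proof of the four functions theorem in [19]. Lemma 5 adapts Razborov's argument on submodular complexity measures [20] and Berkowitz's pseudo-complements [21], and uses a covariance bound of Newman's type [22]. Choosing a scale at which further observations teach little is familiar from pinning arguments [23].

## 3 Denoising attractive patterns from small neighborhoods

For $J\subseteq[p]$, write $\mathbf y_J$ for the measurements at the nodes of $J$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $D(\varepsilon)$ with the following property. For every $p$, every attractive prior on $\{0,1\}^p$ and every $\sigma>0$, there are sets $J_1,\dots,J_p\subseteq[p]$ with $|J_u|\le D(\varepsilon)(1+\sigma^2)$ such that*

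$$\frac1p\sum_{u=1}^p\mathbb E\big(x_u-\mathbb E[x_u\mid\mathbf y_{J_u}]\big)^2\le R^*+\varepsilon .$$

The sets depend on the prior and on $\sigma$, but not on the data. They need not be balls in the graph. By orthogonality, the local estimates are also within $\varepsilon$ of the Bayes rule itself, in mean square per node.

The proof has three parts.

1. If a sparse set of observations from the whole network is supplied, each node needs only a small neighborhood in addition (Proposition 1).
2. At a suitable sparsity, the posterior mean of $x_u$ given such observations can be estimated locally (Proposition 2).
3. This one number is all that node $u$ needs from the sparse observations. They can be replaced by simulated observations that give about the same number (Proposition 3).

## 4 Computing the estimator

Given independent samples $\mathbf x^1,\dots,\mathbf x^M$ from the prior, define

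$$\widehat m_{u,J}(\mathbf y)=\frac{\sum_{i=1}^M x^i_u\,e^{t_i}}{\sum_{i=1}^M e^{t_i}},\qquad t_i=\frac1{\sigma^2}\sum_{v\in J}x^i_v\big(y_v-\tfrac12\big). \tag{4}$$

For each node $u$, start from $J=\emptyset$ and repeat the following step a bounded number of times. Using fresh samples and simulated noise, estimate $\mathbb E[(x_u-\widehat m_{u,J}(\mathbf y))\,x_v]$ for each $v\notin J$. Add to $J$ the $\lceil D(1+\sigma^2)\rceil$ nodes with the largest estimates, or all remaining nodes if there are fewer. At the end, output (4) with fresh samples. When $\sigma^2\le\varepsilon$, simply output $\mathbf y$.

**Theorem 2.** *Fix $\varepsilon>0$ and let $p\ge2$. Given $\sigma$ and $O_\varepsilon(\log p)$ independent noise-free samples from an unknown attractive prior, this procedure, with suitable constants, uses $O_\varepsilon(p^2\log p)$ arithmetic operations. It returns an estimator with expected MSE at most $R^*+\varepsilon$, in which each node reads $O_\varepsilon(1+\sigma^2)$ measurements and $M=O_\varepsilon(1)$.*

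Each node thus applies a fixed function to a bounded number of linear statistics. This has the following consequence.

**Corollary 1.** *For every $\varepsilon>0$ there is $d(\varepsilon)$ such that, for every attractive prior on $\{0,1\}^p$ and every $\sigma$, some estimator whose coordinates are polynomials of degree at most $d(\varepsilon)$ in $\mathbf y$ has MSE at most $R^*+\varepsilon$.*

## 5 Some particular priors

### 5.1 Ising patterns on an arbitrary graph

The prior (2) can be sampled to total variation error $\delta$ in time polynomial in the input size and $1/\delta$ [4, 5]. Taking $\delta$ small enough for the $O_\varepsilon(\log p)$ samples of Theorem 2 gives the next result.

**Corollary 2.** *For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm takes any nonnegative weights $\mathbf W$, any $\sigma$ and the data $\mathbf y$, and has MSE at most $R^*+\varepsilon$ under the prior (2).*

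### 5.2 Fully synchronized patterns

Let all nodes equal one fair bit. This prior is attractive, and $R^*\to0$ when $\sigma^2=o(p)$. A node that reads $o(\sigma^2)$ measurements has MSE $1/4-o(1)$. Hence the order $\sigma^2$ in Theorem 1 cannot be improved.

### 5.3 Parity constraints

Fix $\sigma$ and let $\mathbf x$ be uniform on a random linear code of positive rate below capacity. Then $R^*\to0$. The dual distance is linear in $p$, so any $cp$ coordinates are independent fair bits, for some $c>0$. A node that reads fewer than $cp$ measurements can do no better than with its own. Hence Theorem 1 fails without (3).

## 6 Discussion

For attractive binary patterns, the noise level alone bounds the amount of data that a node must fuse. Whenever the prior can be sampled efficiently, there is no gap at fixed accuracy between the statistically optimal and the efficiently achievable MSE.

The guarantee is additive and is averaged over nodes. The proof iterates an exponential bound, so $D(\varepsilon)$ is far too large for practical use. Its true growth remains open, as do the extensions to real-valued patterns and to learning from noisy samples alone.

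## Appendix

### A.1 Probes and fields

Logarithms are natural. Unless $u$ is declared fixed or is a summation index, $\mathbb E$ includes an average over an independent uniform node $u$.

For a *field* $\phi\in\mathbb R^p$, let $\mu_\phi(\mathbf x)\propto\mu(\mathbf x)e^{\phi\cdot\mathbf x}$, and let $m(\phi)$ be its mean vector.

We first work with discrete observations. Fix $\theta\in(0,\frac12]$ and put $\pi(t)=\frac12+\theta(t-\frac12)$. A *probe* at location $v$ answers 1 with probability $\pi(x_v)$ and 0 otherwise. Answers are independent given $\mathbf x$. A *random probe* has an independent uniform location, which is known to the observer.

An answer adds $\pm\log\frac{1+\theta}{1-\theta}$ to one coordinate of the field. We use the same symbol for a list of probes and for its field. Thus the posterior mean given lists $a$ and $b$ is $m(a+b)$. Write $z\cap J$ for the probes of $z$ located in $J$, and

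$$\operatorname{err}(z)=\mathbb E\operatorname{Var}(x_u\mid z)=\mathbb Ex_u-\mathbb E\,m_u(z)^2 .$$

We use these standard facts [24, 25]. Attractiveness is preserved by fields, by conditioning on coordinates and by marginalization. The joint law of the pattern and of answers at fixed locations is attractive. Under an attractive law, increasing functions are positively correlated (FKG). Consequently $\mu_\phi$ and the law of the answers increase stochastically with $\phi$, and $m$ is increasing.

For fixed $u,v$ and fixed locations, FKG and the law of total covariance give

$$0\le\mathbb E\operatorname{Cov}(x_u,x_v\mid z)\le\operatorname{Cov}(x_u,x_v). \tag{5}$$

The same holds for Gaussian observations. If $z$ consists of $k$ random probes, their rescaled average estimates $p^{-1}\sum_vx_v$ with MSE at most $1/(4\theta^2k)$. Hence

$$\mathbb E\sum_v\operatorname{Cov}(x_u,x_v\mid z)\le\frac p{4\theta^2k}. \tag{6}$$

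Answers at given locations can be generated from independent uniform variables $U_i$ by

$$z_i=\mathbf 1\{U_i<P_i(z_{<i})\}, \tag{7}$$

where $P_i\in[\frac14,\frac34]$ is the conditional probability of a 1. Each $P_i$ is increasing, so $z$ is a nonincreasing function of $U$.

Let $\mathcal V(k)=\mathbb E\,m_u(z)^2$ for $k$ random probes. This is nondecreasing and lies in $[0,1]$. Call $[k_-,k_+]$ *$\tau$-flat* if $\mathcal V(k_+)-\mathcal V(k_-)\le\tau$. Among $\lceil1/\tau\rceil$ nonoverlapping intervals, one is $\tau$-flat. Nested lists $z,z'$ of random probes with lengths in a $\tau$-flat interval satisfy $\mathbb E(m_u(z)-m_u(z'))^2\le\tau$.

Finally, if $\xi,\xi^1,\dots,\xi^r$ are i.i.d. in $[0,1]$, then

$$\mathbb E\min_l|\xi-\xi^l|\le2/r, \tag{8}$$

because the nearest-neighbor distances of the $r+1$ points sum to at most 2.

### A.2 Two bounds at a fixed node

In this subsection $u$ is fixed. For a list $Q$ of locations, let $R_u(\phi,Q)=\mathbb E\,m_u(\phi+z)^2$, where $z$ is the list of answers at $Q$ under the prior $\mu_\phi$.

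**Lemma 1.** *If $\phi$ and $\phi'$ both lie between $\phi^-$ and $\phi^+$, then*
$$|R_u(\phi,Q)-R_u(\phi',Q)|\le2\big(m_u(\phi^+)-m_u(\phi^-)\big).$$

*Proof.* Monotone coupling of the answers shows that $R_u$ increases with the field. It also gives variables $0\le T^-\le T^+\le1$ with means $m_u(\phi^\pm)$ and second moments $R_u(\phi^\pm,Q)$. Now use $(T^+)^2-(T^-)^2\le2(T^+-T^-)$. ∎

**Lemma 2.** *There is a universal function $f$, with $f(\kappa)\to0$ as $\kappa\to0$, such that if $J$ contains every $v$ with $\operatorname{Cov}_{\mu_\phi}(x_u,x_v)>\kappa$, then*
$$R_u(\phi,Q)-R_u(\phi,Q\cap J)\le f(\kappa)\,\chi,\qquad\chi=\sum_{v_i\in Q}\operatorname{Cov}_{\mu_\phi}(x_u,x_{v_i}).$$

*Proof.* Order the probes in $J$ first, and generate the answers by (7). Then $G=m_u(\phi+z)$ is a nonincreasing function of $U$ with values in $[0,1]$. Setting $U_i$ to 0 or 1 forces the $i$th answer. So by (5),

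$$I_i:=\mathbb E\big[G|_{U_i=0}-G|_{U_i=1}\big]=\mathbb E\frac{\theta\operatorname{Cov}(x_u,x_{v_i}\mid z_{<i})}{P_i(1-P_i)}\le3\operatorname{Cov}_{\mu_\phi}(x_u,x_{v_i}).$$

Regard $G$ as a function of the binary digits of $U$. For a digit $e$, let $G^e$ be $G$ with that digit flipped, and put $\operatorname{Inf}_e=\mathbb E|G-G^e|$. By monotonicity and telescoping, the $t$th digit of $U_i$ has influence at most $2^{1-t}I_i$. The influences therefore sum to at most $6\chi$. Call a digit light if its probe is outside $J$. Light digits have influence at most $3\kappa$.

The difference to be bounded is the sum of the squared Fourier coefficients $\widehat G(S)^2$ over sets $S$ containing a light digit. Since $\sum_S|S|\widehat G(S)^2\le\sum_e\operatorname{Inf}_e$, sets larger than $d$ contribute at most $6\chi/d$. The hypercontractive inequality gives

$$\sum_{S\ni e,\ |S|\le d}\widehat G(S)^2\le3^d\big\|\tfrac12(G-G^e)\big\|_{4/3}^2\le3^d\operatorname{Inf}_e^{3/2}.$$

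Summing over light digits proves the lemma with $f(\kappa)=6\min_{d\ge1}(1/d+3^d\sqrt{3\kappa})$. ∎

### A.3 A submodular cost

Let $\omega$ be a random variable independent of $U_1,\dots,U_L$. Suppose it determines $L$ locations and a field $\psi$. Let $\nu$ be the law of the answers at these locations under $\mu_\psi$, with conditional probabilities $P_i$.

A *scheme* is a random vector $z\in\{0,1\}^L$ in which $z_i$ is a function of $(\omega,U_1,\dots,U_i)$. Schemes are closed under $\vee$ and $\wedge$. Define

$$c_\psi(z)=\mathbb E\Big[\sum_iz_i\operatorname{logit}U_i-\log\nu(z)\Big],\qquad q_i=\mathbb P\big(z_i\ne\mathbf 1\{U_i<P_i(z_{<i})\}\,\big|\,\omega,U_{<i}\big).$$

**Lemma 3.**

*(a) $c_\psi(z)\ge\sum_i\mathbb Eq_i^2\ge0$.*

*(b) $c_\psi(z\vee z')+c_\psi(z\wedge z')\le c_\psi(z)+c_\psi(z')$.*

*(c) $c_\psi(z)\le c_0(z)+\mathbb E\|\psi\|_1$.*

*(d) If $z_i=\mathbf 1\{U_i<P_i'\}$ with $P_i'$ a function of $(\omega,U_{<i})$, then $c_\psi(z)\le\frac{16}3\sum_i\mathbb E(P_i'-P_i)^2$.*

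*Proof.* By the chain rule,

$$c_\psi(z)=\sum_i\mathbb E\big[z_i(\operatorname{logit}U_i-\operatorname{logit}P_i)-\log(1-P_i)\big].$$

We have $\int_0^1(\operatorname{logit}P-\operatorname{logit}t)_+\,dt=-\log(1-P)$. So the $i$th term is the expectation of $|\operatorname{logit}U_i-\operatorname{logit}P_i|$ on the event $z_i\ne\mathbf 1\{U_i<P_i\}$. This integrand is at least $4|U_i-P_i|$, whose integral over a set of measure $q_i$ is at least $q_i^2$. This proves (a).

Part (b) holds because $\log\nu$ is supermodular. Part (c) holds because $|\log(d\mu_\psi/d\mu)|\le\|\psi\|_1$. In (d), the $i$th term is the expected Bernoulli divergence $\mathrm{KL}(P_i'\|P_i)$, which is at most $(P_i'-P_i)^2/(P_i(1-P_i))$. ∎

The following construction is used twice. A *guide* $g$ is a list of $k_g$ random probes. Independent guides have independent patterns and locations. Draw $L$ further random locations, uniform variables $U_1,\dots,U_L$, and $\ell$ uniform on $\{0,\dots,L-1\}$. Generate answers by (7) under the prior $\mu_g$, and keep the first $\ell$. Call the result $b$ the *continuation* of $g$.

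Given $\ell$, the pair $(g,b)$ has the law of $k_g+\ell$ random probes. Continuations of different guides always share the locations, $U$ and $\ell$. In sums over $i\le L$, the symbol $b$ refers to the list before truncation.

**Lemma 4.** *Suppose $1\le k_-\le\min(\tau L,k_g)$ and $[k_-,k_g+L]$ is $\tau$-flat. Let $b,b'$ continue independent guides $g,g'$.*

*(a) If $\psi$ is determined by $(g,g')$ and $\|\psi\|_1\le\beta L$, then*
$$\mathbb E\big|m_u\big(\psi+(b\vee b')\big)-m_u(g)\vee m_u(g')\big|\le4\sqrt{\tau+\beta}/\theta .$$
*The same holds with $\wedge$ in both places.*

*(b) Given $g'$, $\ell$ and all locations, the mutual information between $g$ and $(b,b')$ is at most $6\tau^{1/4}L$.*

*Proof.* Flatness, with the trivial bound for $i\le k_-$, gives

$$\sum_{i\le L}\mathbb E\big(m_u(g+b_{<i})-m_u(b_{<i})\big)^2\le2\tau L. \tag{9}$$

Let $\omega$ consist of the guides and the locations. The location $v_i$ is uniform and independent of all that precedes it, so it can play the role of $u$. Lemma 3(d) and (9) give $c_0(b),c_0(b')\le3\tau L$. Parts (a)–(c) then give $c_\psi(b\vee b')\le(6\tau+\beta)L$.

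The $i$th bit of $b\vee b'$ compares $U_i$ with $\pi\big(m_{v_i}(g+b_{<i})\vee m_{v_i}(g'+b'_{<i})\big)$. By Lemma 3(a), after averaging over $\ell$,

$$\theta^2\,\mathbb E\Big(m_u\big(\psi+(b\vee b')\big)-m_u(g+b)\vee m_u(g'+b')\Big)^2\le6\tau+\beta .$$

Flatness also gives $\mathbb E(m_u(g+b)-m_u(g))^2\le\tau$, and likewise for $g'$. Part (a) follows from the triangle inequality. The proof for $\wedge$ is identical.

For (b), condition throughout on $g'$, $\ell$ and the locations. Given $g$ and the earlier bits, $(b_i,b_i')$ is obtained by comparing $U_i$ with two thresholds. Replace the first threshold by $\pi(m_{v_i}(b_{<i}))$. The resulting law does not depend on $g$, and differs from the true law in total variation by at most

$$t_i=\theta\,|m_{v_i}(g+b_{<i})-m_{v_i}(b_{<i})|.$$

By Fano's inequality, two laws on four points at distance $t$ have entropies within $3\sqrt t$. Apply this to the true law and to its average over $g$. The $i$th term in the chain rule for mutual information is then at most $6\sqrt{\mathbb Et_i}$. Sum over $i$ using (9) and Jensen's inequality. ∎

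### A.4 Locality given sparse observations

Below, *random sets* are always independent of the pattern and of the probes to which they are applied.

**Proposition 1.** *For $\varepsilon>0$ and $\Lambda\ge1$ there is $D_1=D_1(\varepsilon,\theta,\Lambda)$ such that for every $k\ge1$ there are random sets $J_u$, with $\mathbb E|J_u|\le D_1p/k$, having the following property. Take between $k$ and $\Lambda k$ random probes, and let $e$ be the first $k$. Let $z^u$ be a sublist of the others, selected using only $u$, their locations and independent randomness. Then*
$$\operatorname{err}(e,z^u\cap J_u)\le\operatorname{err}(e,z^u)+\varepsilon .$$

*Proof.* We choose constants $r$, $\tau$ and $\kappa$ at the end, with $1/\tau$ an integer. Put $A=(1+1/\tau)^{1/\tau}$. If $k<A$, take $J_u=[p]$.

Otherwise the points $\lfloor k/A\rfloor(1+1/\tau)^t$, $0\le t\le1/\tau$, delimit $1/\tau$ intervals. One of them is $\tau$-flat. Write it as $[k_g,k_g+L]$, so that $k_g=\tau L\ge k/(2A)$ and $k_g+L\le k$.

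Realize an initial part of $e$ as a guide $g$ and its continuation $b$. Take independent guides $g^1,\dots,g^r$ with continuations $b^1,\dots,b^r$, and set

$$J_u=\{v:\operatorname{Cov}_{\mu_{g^l}}(x_u,x_v)>\kappa\text{ for some }l\}.$$

By (6), $\mathbb E|J_u|\le rp/(4\theta^2k_g\kappa)$.

Let $Q_u$ list the locations in $(e,z^u)$ that follow $(g,b)$, and put

$$\Delta_u(\phi)=R_u(\phi,Q_u)-R_u(\phi,Q_u\cap J_u)\ge0 .$$

Restoring probes can only reduce the error, so it suffices to show $\mathbb E\Delta_u(g+b)\le\varepsilon$.

Apply Lemma 2 with $\phi=g^l$ to the locations of $b^l$ followed by $Q_u$. Restoring the probes of $b^l$ and using (6) gives

$$\mathbb E\Delta_u(g^l+b^l)\le f(\kappa)\frac{\Lambda k}{4\theta^2k_g}\le f(\kappa)\frac{\Lambda A}{\theta^2}.$$

Let $\psi=|g|+|g^l|$, with absolute values of fields taken coordinatewise. Then $\|\psi\|_1\le3\tau L$. Both $g+b$ and $g^l+b^l$ lie between $-\psi+(b\wedge b^l)$ and $\psi+(b\vee b^l)$. Lemma 1 and Lemma 4(a), with $k_-=k_g$, give

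$$\Delta_u(g+b)\le\Delta_u(g^l+b^l)+4|m_u(g)-m_u(g^l)|+Z_l,$$

where $Z_l\ge0$ and $\mathbb EZ_l\le64\sqrt\tau/\theta$. Use the $l$ that minimizes the middle term. By (8),

$$\mathbb E\Delta_u(g+b)\le\frac8r+\frac{64r\sqrt\tau}\theta+\frac{r\Lambda Af(\kappa)}{\theta^2}.$$

Choose $r$, then $\tau$, then $\kappa$, to make each term at most $\varepsilon/3$. ∎

### A.5 Estimating the coarse posterior mean

Generate $N$ random probes $z$ by (7) under $\mu$. Let $\mathcal G_k$ be generated by all the locations and by $U_{>k}$. Put

$$d_k(i,i')=\mathbb P(z_i\ne z_{i'}\mid\mathcal G_k).$$

Let $\mathcal N_k(\delta)$ be the largest size of a set of indices whose pairwise $d_k$-distances exceed $\delta$. The next lemma says that the answers depend on $U_1,\dots,U_k$ in few essentially different ways.

**Lemma 5.** *For $\delta\in(0,1)$ there is $C(\delta)$ such that $\mathbb E\,\mathcal N_k(\delta)\le C(\delta)(k/N)^{1/5}N$ whenever $k\le N$ is a power of two.*

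*Proof.* Given $\mathcal G_1$, each $z_i$ is a function of $z_1$, so $\mathcal N_1\le4$. Let $k\ge2$, $\rho=k/N$ and $j=\lceil2\delta^{-1}\log(2/\rho)\rceil$.

A *copy* of $z$ is obtained by replacing $U_{\le k}$ with fresh uniform variables, which we include in $\omega$. A copy is a scheme. Its cost $c=c_0$ is the entropy of its first $k$ bits, which is at most $k$.

Take $j$ copies $z^1,\dots,z^j$, called references. For $\alpha\in\{0,1\}^j$, define the *atom*
$$A_\alpha=\{i:(z_i^1,\dots,z_i^j)=\alpha\}.$$

*Step 1: the atoms have small total entropy.* We claim that

$$\sum_\alpha H(z_{A_\alpha}\mid\mathcal G_k,z^1,\dots,z^j)\le2(j+1)(3j^2\rho)^{1/4}N. \tag{10}$$

Let $T_t=\mathbf 1\{\sum_lz^l\ge t\}$, coordinatewise. Repeatedly replacing a pair by its join and meet sorts the references into $T_1,\dots,T_j$. So $\sum_{t=1}^jc(T_t)\le jk$.

Fix $1\le t\le j-1$, and call $\{i:\sum_lz^l_i=t\}$ the slice. For a copy $w$, put $[w]=(w\vee T_{t+1})\wedge T_t$. This equals $w$ on the slice and $T_t$ elsewhere, and it costs at most $(j+1)k$.

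Let $s_l=[z^l]$ and $\bar s_l=\mathbf 1\{\sum_{l'\ne l}z^{l'}\ge t\}$. Then $\bar s_l=1-s_l$ on the slice and $\bar s_l=s_l$ elsewhere. Sorting the other references gives $c(\bar s_l)\le(j-1)k$.

Define $F_l$ to equal $T_t$ off the slice. On the slice, let it follow a separate independent copy for each value of $(z^1_i,\dots,z^l_i)$. Thus $F_0=[w]$. If $F,F'$ are versions of $F_{l-1}$ built from disjoint families of copies, then both

$$(F\wedge s_l)\vee(F'\wedge\bar s_l)\qquad\text{and}\qquad(F\vee s_l)\wedge(F'\vee\bar s_l)$$

are versions of $F_l$. By Lemma 3(a,b),

$$\begin{aligned}2c(F_l)&\le c(F\wedge s_l)+c(F\vee s_l)+c(F'\wedge\bar s_l)+c(F'\vee\bar s_l)\\&\le2c(F_{l-1})+c(s_l)+c(\bar s_l)\le2c(F_{l-1})+2jk .\end{aligned}$$

Hence $c(F_j)\le3j^2k$.

A scheme is determined by $U$, the locations, and the set of steps at which it departs from rule (7). A bit with mean $q$ has entropy at most $2\sqrt q$. So Lemma 3(a) and Jensen's inequality give

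$$H(F_j\mid U,\text{locations})\le2(3j^2\rho)^{1/4}N.$$

Condition further on the references. The restrictions of $F_j$ to the atoms in the slice are then independent. They do not involve $U_{\le k}$, and each has the law of $z_{A_\alpha}$ given $\mathcal G_k$. This bounds the contribution of the slice to (10). The slices $t=0$ and $t=j$ are single atoms, each of entropy at most $k$. Summing over $t$ proves (10).

*Step 2: separated answers barely depend on $U_{k/2+1},\dots,U_k$.* Let $S$ be a $\mathcal G_k$-measurable set attaining $\mathcal N_k(\delta)$, and let $\mathcal H$ be generated by $\mathcal G_k$ and $U_{\le k/2}$.

Given $\mathcal H$, the vector $z$ is a monotone function of independent variables, so its increasing functions are positively correlated. If $h(z_B)$ takes values in $[0,1]$, then $\sum_{i'\in B}z_{i'}-h(z_B)$ is increasing. Taking $h=\mathbb E[z_i\mid z_B,\mathcal H]$ yields

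$$\operatorname{Var}(z_i\mid\mathcal H)\le\mathbb E\big[\operatorname{Var}(z_i\mid z_B,\mathcal H)\,\big|\,\mathcal H\big]+\sum_{i'\in B}\operatorname{Cov}(z_i,z_{i'}\mid\mathcal H).$$

The references are independent of $z$ given $\mathcal H$. We may therefore take $B$ to be the other members of $S$ in the atom of $i$. Sum over $i\in S$ and take expectations.

The variance of a bit is at most its entropy. So by the chain rule, the first terms total at most the left side of (10). Two members of $S$ share an atom with conditional probability at most $(1-\delta)^j\le\rho^2$. So the second terms total at most $\rho^2\,\mathbb E\operatorname{Var}(\sum_iz_i\mid\mathcal H)$.

Given $\mathbf x$, the answers of random probes are i.i.d. Predicting their average by that of the first $k/2$ bounds the last expectation by $N^2/(2k)$. Therefore

$$\mathbb E\sum_{i\in S}\operatorname{Var}(z_i\mid\mathcal H)\le C_1(\delta)\rho^{1/5}N, \tag{11}$$

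where $C_1$ can be taken nonincreasing in $\delta$.

*Step 3: halving $k$.* Obtain $z^\circ$ from $z$ by resampling $U_{k/2+1},\dots,U_k$, and let $\lambda_i=\mathbb P(z_i\ne z_i^\circ\mid\mathcal G_{k/2})$. Then

$$d_{k/2}(i,i')\ge d_k(i,i')-\lambda_i-\lambda_{i'},$$

and $\mathbb E\sum_{i\in S}\lambda_i$ is twice the left side of (11). Discarding the indices with $\lambda_i>\eta/2$ gives, for $0<\eta<\delta$,

$$\mathbb E\,\mathcal N_k(\delta)\le\mathbb E\,\mathcal N_{k/2}(\delta-\eta)+4C_1(\delta)\rho^{1/5}N/\eta .$$

Iterate down to $k=1$, using $\eta=\delta2^{-n/10}/30$ at step $n=0,1,\dots$. These values sum to less than $\delta/2$, and the error terms form a convergent geometric series. ∎

**Proposition 2.** *For $\varepsilon>0$ there are $\tau>0$ and $D_2$, depending only on $\varepsilon$ and $\theta$, with the following property. Suppose $1\le k_-\le\tau k$ and $[k_-,2k]$ is $\tau$-flat. Let $a$ consist of $k$ random probes. Then there are sets with $|J_u|\le D_2(1+p/k)$, and functions $\widehat\xi_u$ of $a\cap J_u$, such that $\mathbb E|\widehat\xi_u-m_u(a)|\le\varepsilon$.*

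*Proof.* Fix a small $\gamma>0$, and then take $\tau$ small in terms of $\gamma$. Let $N=\lfloor\gamma^4k/2\rfloor$, and let $k'$ be the power of two in $[k_-,2k_-)$. Then $k'/N\to0$ as $\tau\to0$.

Take $N$ further random probes $z$ of the same pattern, with locations $v_i$, generated by (7). Let $e$ be the first $k'$. Comparing both $m(e)$ and $m(a)$ with $m(e+a)$ gives $\mathbb E|m_u(e)-m_u(a)|\le2\sqrt\tau$.

The next definitions are conditional on the locations of $e$. Give $[p]\times[0,1]$ the uniform measure. Put $\eta_v=\pi(m_v(e))$ and $X_{v,c}=\mathbf 1\{c<\eta_v\}$. The distance between two points is the probability that their indicators differ.

Call $(v,c)$ *regular* if

$$\mathbb P(|\eta_v-c|<\gamma)\le\sqrt\gamma\qquad\text{and}\qquad\mathbb E|m_v(e)-m_v(a)|\le\gamma^2 .$$

By Markov's inequality, the irregular points have expected measure at most $2\sqrt\gamma+2\sqrt\tau/\gamma^2$. Call a regular point *lonely* if the regular points within distance $3\gamma^2$ of it have measure less than $1/(2N)$.

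*Few points are lonely.* Let $\lambda$ be their expected measure. The points $(v_i,U_i)$, $k'<i\le N$, are independent and uniform. A lonely one has no other regular one within $3\gamma^2$ with probability at least $1/2$. Also $\mathbb P(z_i\ne X_{v_i,U_i})\le\sqrt\tau$ by flatness.

From these isolated points, discard those with $\mathbb P(z_i\ne X_{v_i,U_i}\mid\mathcal G_{k'})>\gamma^2$. The remaining indices have pairwise $d_{k'}$-distances above $\gamma^2$. By Lemma 5,

$$(N-k')\lambda/2\le C(\gamma^2)(k'/N)^{1/5}N+N\sqrt\tau/\gamma^2 .$$

So for small $\tau$, the irregular and lonely points together have expected measure at most $3\sqrt\gamma$.

*The other indicators can be read.* Fix a regular point $(u,c)$ that is not lonely. There is a set $B$ of $\lceil p/(2N)\rceil$ nodes $v$, each having a regular point $(v,c_v)$ within $3\gamma^2$ of $(u,c)$. Put

$$S=\frac1{|B|}\sum_{v\in B}(\eta_v-c_v).$$

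Outside an event of probability $12\gamma+4\sqrt\gamma$, at most a fraction $\gamma/4$ of $B$ has $X_{v,c_v}\ne X_{u,c}$, and at most a quarter has $|\eta_v-c_v|<\gamma$. In that case $S\ge\gamma/4$ if $X_{u,c}=1$, and $S\le-\gamma/4$ otherwise.

Let $Y$ be $p/(k|B|)$ times the sum of the answers in $a\cap B$. It estimates $|B|^{-1}\sum_{v\in B}\pi(x_v)$ with MSE at most $p/(k|B|)\le\gamma^4$. By orthogonality, $Y$ is within $\gamma^2$ in $L^2$ of the posterior mean $|B|^{-1}\sum_{v\in B}\pi(m_v(a))$.

Put $\widehat S=Y-|B|^{-1}\sum_{v\in B}c_v$. Regularity gives $\mathbb E|\widehat S-S|\le2\gamma^2$. Hence $\mathbf 1\{\widehat S>0\}$ equals $X_{u,c}$ except with probability $24\sqrt\gamma$. At irregular and lonely points, guess 0.

Finally let $T=\lceil1/\gamma\rceil$, and let $c_0$ be uniform on $[0,1]$. The average of $X_{u,(t+c_0)/T}$ over $0\le t<T$ is within $\gamma$ of $\eta_u$. Average the corresponding guesses and apply $\pi^{-1}$. The result estimates $m_u(a)$ with mean absolute error at most $28\sqrt\gamma/\theta+2\sqrt\tau$, and it reads at most $T\lceil p/(2N)\rceil$ nodes. Fix $c_0$ and the locations of $e$ at values for which this error bound holds. ∎

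### A.6 Removing the sparse observations

**Proposition 3.** *For $\varepsilon\in(0,1)$ there is $D_3=D_3(\varepsilon,\theta)$ such that for every $N\ge1$ there are random sets with $\mathbb E|J_u|\le D_3(1+p/N)$ and*
$$\operatorname{err}(z\cap J_u)\le\operatorname{err}(w)+C\varepsilon .$$
*Here $w$ and $z$ consist of $N$ and $\lceil(1+\varepsilon)N\rceil$ random probes, and $C$ is an absolute constant.*

*Proof.* Let $r=\lceil\varepsilon^{-2}\rceil$. Take $\tau$ small in terms of $\varepsilon$ and $\theta$ only. In particular, it should be small enough for Proposition 2 with accuracy $\varepsilon^2$.

*Step 1: scales.* For $\Lambda\ge4/\varepsilon$ and $N\ge\Lambda$, put $K=\lfloor N/\Lambda\rfloor$. Let $J^1_u$ be given by Proposition 1 with $K$ initial probes and ratio $4\Lambda$. The variable

$$Y_u=(x_u,\ w\cap J_u^1)$$

has at most $H_0=1+2\Lambda D_1(\varepsilon,\theta,4\Lambda)$ bits in expectation. Put $q=\lceil H_0/\varepsilon^2\rceil$, $L=\lfloor K/q\rfloor$ and $k_-=\lfloor\tau L\rfloor$.

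The number $q$ does not depend on $N$. We can therefore choose $\lceil1/\tau\rceil$ rapidly increasing values of $\Lambda$, and $N_0=N_0(\varepsilon,\theta)$, such that for $N\ge N_0$ the intervals $[k_-,4K]$ are disjoint and all have $k_-\ge N/N_0$. If $N<N_0$, take $J_u=[p]$. Otherwise fix a value of $\Lambda$ whose interval is $\tau$-flat.

Consider a stream of random probes separate from $w$. Its first $K$ probes are followed by $q$ blocks of length $L$. By the chain rule, for some $k\in\{K,K+L,\dots,K+(q-1)L\}$,

$$I(Y_u;\ \text{next }L\text{ probes}\mid\text{first }k\text{ probes})\le H_0/q\le\varepsilon^2. \tag{12}$$

This information is also conditional on $u$, the sets and the locations. Note that $k+L\le2K\le\varepsilon N$.

*Step 2: an estimator that uses sparse observations.* Draw a guide $a$ of length $k$ and its continuation $b$. Then draw $\mathbf x$ from $\mu_{a+b}$, and then $w$ from $\mathbf x$. Given $\ell$, the lists $a,b,w$ are random probes of a pattern with law $\mu$.

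Put $\xi_u=m_u(a)$. Since $\mathbb P(\ell<k_-)\le\tau$, flatness gives

$$\mathbb E|m_u(b)-\xi_u|\le3\sqrt\tau. \tag{13}$$

By the choice of $J^1_u$, we have $\operatorname{err}(a,w\cap J^1_u)\le\operatorname{err}(w)+\varepsilon$. Let $J^2_u$ be independent sets from Proposition 1 with $k_-$ initial probes and ratio $2N_0$. For each $\ell\ge k_-$, apply that proposition to the list $(b,a,w)$, selecting all of $b$ and $a$ together with $w\cap J_u^1$. Write

$$O_u=(a\cap J_u^2,\ w\cap J^1_u),\qquad T_u(\phi)=m_u(O_u+\phi).$$

After restoring probes where necessary, we obtain

$$\mathbb E(x_u-T_u(b))^2\le\operatorname{err}(w)+2\varepsilon+\tau. \tag{14}$$

*Step 3: replacing $b$ by simulated probes.* Take independent guides $a^1,\dots,a^r$ with continuations $b^1,\dots,b^r$, and put $\xi^l_u=m_u(a^l)$. Fix $l$. Let $B$ be any set of nodes determined by $b$ and these $r$ guides. We claim that

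$$\mathbb E\big[\mathbf 1_{u\in B}\,|T_u(b^l)-T_u(b)|\big]\le\mathbb E\big[\mathbf 1_{u\in B}\,|\xi^l_u-\xi_u|\big]+20\tau^{1/16}/\theta. \tag{15}$$

First fix a field $\phi$, the locations and all the sets. Let the pattern and the answers of $a,w$ follow the prior $\mu_\phi$. Then $T_u(\phi)=\mathbb E_\phi[x_u\mid O_u]$. For $\lambda>0$ and any increasing $G\ge0$, Jensen's inequality and conditional FKG give, for each fixed $u$,

$$\mathbb E_\phi\big[e^{\lambda T_u(\phi)}G\big]\le\mathbb E_\phi\big[\mathbb E_\phi(e^{\lambda x_u}\mid O_u)\,\mathbb E_\phi(G\mid O_u)\big]\le\mathbb E_\phi\big[e^{\lambda x_u}G\big].$$

Replace the $T_u$ by the $x_u$ one at a time. Convexity of the log moment generating function and monotonicity of $m$ then yield

$$\log\mathbb E_\phi\exp\Big(\lambda\sum_{u\in B}T_u(\phi)\Big)\le\log\mathbb E_\phi\exp\Big(\lambda\sum_{u\in B}x_u\Big)\le\lambda\sum_{u\in B}m_u(\phi+\lambda\mathbf 1). \tag{16}$$

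Take $\phi=b\vee b^l$. The left side of (16) only decreases if the answers are drawn under $\mu_b$ instead.

Now return to the actual experiment. Condition on the locations, $\ell$, the sets, the $r$ guides and $b$. The answers of $(a,w)$ then have exactly their law under $\mu_b$. Conditioning also on $b^l$ changes this law. The expected relative entropy of the change is the conditional mutual information between $(a,w)$ and $b^l$. Given $(a,b)$, the list $w$ is independent of $b^l$. So Lemma 4(b) bounds this information by $6\tau^{1/4}L$.

Use the inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ with (16), taking $\lambda=\tau^{1/8}L/p$. Dividing by $\lambda p$ gives

$$\mathbb E\big[\mathbf 1_{u\in B}\,T_u(b\vee b^l)\big]\le\mathbb E\big[\mathbf 1_{u\in B}\,m_u\big(\lambda\mathbf 1+(b\vee b^l)\big)\big]+6\tau^{1/8}.$$

The same argument, with $-\lambda$ and decreasing functions, gives

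$$\mathbb E\big[\mathbf 1_{u\in B}\,T_u(b\wedge b^l)\big]\ge\mathbb E\big[\mathbf 1_{u\in B}\,m_u\big(-\lambda\mathbf 1+(b\wedge b^l)\big)\big]-6\tau^{1/8}.$$

Both $T_u(b)$ and $T_u(b^l)$ lie between $T_u(b\wedge b^l)$ and $T_u(b\vee b^l)$. Subtract the two bounds and apply Lemma 4(a) with $\beta=\tau^{1/8}$. This proves (15).

*Step 4: choosing the simulation locally.* For each $u$, choose a maximal set $\mathcal L_u\subseteq[r]$ whose values $\xi_u^l$ are pairwise more than $\varepsilon$ apart. Put

$$B_l=\{u:\ l\in\mathcal L_u,\ |\xi^l_u-m_u(b)|\le3\varepsilon\}.$$

Each node belongs to at most seven of these sets.

Proposition 2 gives sets $J_u^3$ and functions $\widehat\xi_u$ of $a\cap J_u^3$ with $\mathbb E|\widehat\xi_u-\xi_u|\le\varepsilon^2$. Let $l(u)\in\mathcal L_u$ minimize $|\xi^l_u-\widehat\xi_u|$, and define

$$\widehat x_u=T_u\big(b^{l(u)}\big).$$

By maximality of $\mathcal L_u$,

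$$|\xi_u^{l(u)}-m_u(b)|\le\varepsilon+\min_l|\xi_u^l-\xi_u|+2|\widehat\xi_u-\xi_u|+|\xi_u-m_u(b)| .$$

So (8), (13) and Markov's inequality give $\mathbb P(u\notin B_{l(u)})\le3\varepsilon$ for small $\tau$. Summing (15) over $l$, with $B=B_l$, gives

$$\mathbb E|\widehat x_u-T_u(b)|\le3\varepsilon+7(3\varepsilon+3\sqrt\tau)+20r\tau^{1/16}/\theta\le25\varepsilon$$

for small $\tau$. With (14), this shows $\mathbb E(x_u-\widehat x_u)^2\le\operatorname{err}(w)+53\varepsilon$.

*Step 5: the simulation can be made independent.* Condition on $u$, the sets, the locations, $\ell$ and the $r$ guides. The loss $(x_u-\widehat x_u)^2$ is then a $[0,1]$-valued function of $(Y_u,a,U)$.

The vector $U$ is independent of $a$, and it affects $Y_u$ only through $b$. By (12),

$$I(Y_u,a;U)=I(Y_u;b\mid a)\le\varepsilon^2 .$$

By Pinsker's inequality, building $b^1,\dots,b^r$ from an independent copy of $U$ changes the expected loss by at most $\varepsilon$.

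Let $J_u=J_u^1\cup J_u^2\cup J_u^3$. After this change, $\widehat x_u$ is a randomized function of the answers in $(a,w)\cap J_u$ and of the locations. Its MSE is therefore at least $\operatorname{err}((a,w)\cap J_u)$. The list $(a,w)$ has at most $(1+\varepsilon)N$ probes, which gives the error bound. The size bound follows from $k_-\ge N/N_0$. ∎

### A.7 Proofs of the main results

**Proof of Theorem 1.** It suffices to obtain excess risk $O(\varepsilon)$ for $\varepsilon\le1/10$. Take $\theta=\varepsilon$.

Fix $u$ and $J$. Suppose each node of $J$ receives a Gaussian measurement of variance $1/s$ and an independent Poisson($\rho$) number of probes. Let $\mathcal E(s,\rho)$ be the expected posterior variance of $x_u$, and let $C_{uv}$ denote posterior covariances. Then

$$-\partial_s\mathcal E=\sum_{v\in J}\mathbb E\,C_{uv}^2,\qquad-\partial_\rho\mathcal E=\sum_{v\in J}\mathbb E\frac{\theta^2C_{uv}^2}{P_v(1-P_v)}, \tag{17}$$

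where $P_v$ is the posterior probability that a new probe at $v$ answers 1. The first identity is the standard derivative of the Gaussian MMSE [26]. The second sums the variance reductions from one more probe.

Since $(1-\theta^2)/4\le P_v(1-P_v)\le1/4$, integrating along line segments gives

$$\mathcal E\Big(\frac{4\theta^2\rho}{1-\theta^2},0\Big)\le\mathcal E(0,\rho)\le\mathcal E(4\theta^2\rho,0). \tag{18}$$

Now take $J=[p]$ and $\rho=0$, and write $R^*(s)$ for the Bayes risk. Estimating $\sum_vx_v$ by $\sum_vy_v$ shows $\sum_{u,v}\mathbb EC_{uv}\le p/s$. Since $0\le C_{uv}\le1/4$, (17) gives

$$R^*(s')\le R^*(s)+\tfrac14\log(s/s')\qquad(0<s'\le s). \tag{19}$$

Let $s=\sigma^{-2}$ and $\rho=s(1-\theta^2)/(4\theta^2)$. If $\rho p<\varepsilon^{-3}$, then $p=O_\varepsilon(\sigma^2)$ and we take $J_u=[p]$. Otherwise apply Proposition 3 with $N=\lfloor(1-3\varepsilon)\rho p\rfloor$, and put $\rho'=(1-5\varepsilon)\rho$.

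By Chebyshev's inequality, a Poisson($\rho p$) variable is at least $\lceil(1+\varepsilon)N\rceil$ with probability at least $1-\varepsilon$. Likewise a Poisson($\rho'p$) variable is at most $N$ with probability at least $1-\varepsilon$. Use the left inequality of (18) on $J_u$, then Proposition 3, then the right inequality of (18) on $[p]$, and then (19):

$$\mathbb E\operatorname{Var}(x_u\mid\mathbf y_{J_u})\le\operatorname{err}(w)+O(\varepsilon)\le R^*(4\theta^2\rho')+O(\varepsilon)\le R^*(s)+O(\varepsilon).$$

We have $\mathbb E|J_u|=O_\varepsilon(1+\sigma^2)$. Replace every set larger than $\varepsilon^{-1}\mathbb E|J_u|$ by the empty set. This adds at most $\varepsilon$ to the risk. Finally, fix a realization of the random sets whose risk is at most the average. ∎

**Proof of Theorem 2.** Again it suffices to obtain excess risk $O(\varepsilon)$. We may assume $\sigma^2>\varepsilon$. Then the batch size $n=\lceil D(\varepsilon)(1+\sigma^2)\rceil$ is at most $A\sigma^2$ for some $A=A(\varepsilon)\ge1$.

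Fix $u$, and let $J_u$ be the set from Theorem 1. For a set $J$ and $v\notin J$, write

$$m_J=\mathbb E[x_u\mid\mathbf y_J],\qquad e(J)=\mathbb E(x_u-m_J)^2,\qquad\beta_v=\mathbb E[(x_u-m_J)x_v].$$

Thus $\beta_v=\mathbb E\operatorname{Cov}(x_u,x_v\mid\mathbf y_J)\ge0$.

*Progress.* Suppose $e(J)\ge e(J_u)+\varepsilon$. Condition on $\mathbf y_J$ and raise the precision on $J_u\setminus J$ from 0 to $\sigma^{-2}$. By (17) and (5),

$$\varepsilon\le e(J)-e(J\cup J_u)\le\frac1{4\sigma^2}\sum_{v\in J_u\setminus J}\beta_v .$$

If all the $\beta_v$ are estimated within $\varepsilon/A$, the selected batch $B$ therefore has $\sum_{v\in B}\beta_v\ge2\varepsilon\sigma^2$. For $Z=\sum_{v\in B}y_v$ we have

$$\mathbb E[(m_{J\cup B}-m_J)Z]=\sum_{v\in B}\beta_v,\qquad\mathbb EZ^2\le n^2+n\sigma^2\le2A^2\sigma^4 .$$

By Cauchy–Schwarz, $e(J)-e(J\cup B)\ge2\varepsilon^2/A^2$. Since $e$ never increases, $T=\lceil A^2/\varepsilon^2\rceil$ accurate rounds give $e(J)\le e(J_u)+\varepsilon$. Throughout, $|J|\le TA\sigma^2$.

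*Accuracy of (4).* Let $f(\cdot\mid\mathbf x)$ be the density of $\mathbf y_J$ given $\mathbf x$, and $f$ its marginal density. Put $W_i=f(\mathbf y_J\mid\mathbf x^i)/f(\mathbf y_J)$. Given $\mathbf y_J$, the variables $W_i-1$ and $W_i(x_u^i-m_J)$ are centered, and they are independent across $i$. Jensen's inequality applied to $1/f$ gives

$$\mathbb EW_i^2\le\max_{\mathbf x,\mathbf x'}\int\frac{f(\mathbf y_J\mid\mathbf x')^2}{f(\mathbf y_J\mid\mathbf x)}\,d\mathbf y_J\le e^{|J|/\sigma^2}\le e^{TA}.$$

With $\overline W$ the average weight,

$$\widehat m_{u,J}-m_J=\frac1M\sum_iW_i(x^i_u-m_J)+(\widehat m_{u,J}-m_J)(1-\overline W).$$

Hence $\mathbb E|\widehat m_{u,J}-m_J|\le2\sqrt{e^{TA}/M}$.

Choose $M=O_\varepsilon(1)$ to make this at most $\varepsilon^2/(2AT)$. With probability at least $1-\varepsilon/T$ over the $M$ samples, the bias of every estimate of $\beta_v$ is at most $\varepsilon/(2A)$. By Hoeffding's inequality, $O_\varepsilon(\log p)$ further samples make all the sampling errors at most $\varepsilon/(2A)$ with the same probability. So all rounds are accurate with probability at least $1-2\varepsilon$.

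The expected MSE at $u$ is therefore at most $e(J_u)+O(\varepsilon)$. Averaging over $u$ and using Theorem 1 gives the risk bound. All nodes can share the same samples, and each round takes $O_\varepsilon(p\log p)$ operations per node. ∎

**Proof of Corollary 1.** If $\sigma^2\le\varepsilon$, use $\mathbf y$. Otherwise fix samples for which the estimator of Theorem 2 has MSE at most $R^*+\varepsilon/2$.

Each coordinate is one of $2^M$ fixed bounded continuous functions of $t=(t_1,\dots,t_M)$, and $t$ is affine in $\mathbf y$. Given $\mathbf x$, each $t_i$ is Gaussian with mean and variance bounded in absolute value by $TA$. So $\mathbb Ee^{2\|t\|_1}=O_\varepsilon(1)$.

By Bernstein's weighted approximation theorem [27], polynomials are dense, in the norm $\sup_t|h(t)|e^{-|t|}$, among continuous functions on $\mathbb R$ with $h(t)e^{-|t|}\to0$ at infinity. Tensor products extend this to the weight $e^{-\|t\|_1}$ on $\mathbb R^M$. Approximating the $2^M$ functions closely enough in this norm adds at most $\varepsilon/2$ to the MSE, and the degrees required depend only on $\varepsilon$. ∎
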